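# On the Sum-Capacity of the Many-User Laguerre Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-capacity of the Laguerre model of a coherent optical code division multiple access (CDMA) network is determined to second order. The network has $M$ users, code length $N$, average power $\mathcal E=\rho N$ with $\rho$ fixed, and peak power $A\le\infty$. The results hold when $N$, $M/N$ and $A/M$ tend to infinity. The interference power is not replaced by its mean, and the upper bound covers all codes, including those whose receivers decode interference. Without a peak constraint, the supremum of the sum-capacity over $M$ is
$$\mathcal E\log\Big(1+\frac1\rho\Big)-\Big(\frac32+o(1)\Big)\Big(\frac{\mathcal E\log N}{6(1+\rho)}\Big)^{2/3}.$$
The usual law-of-large-numbers approximation misses the second term. On–off keying with interference treated as noise attains both terms.

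## I. Introduction

A photon counter that observes a coherent pulse in narrowband Gaussian light produces Laguerre-distributed counts. Esmaeili and Salehi [1] bounded the capacity of this channel, extending the methods developed in [2] for the Poisson channel. They also applied it to coherent optical CDMA [3], where the Gaussian light at each receiver comes from the other users.

For the CDMA network, [1] replaces the interference power by its mean, on the ground that there are many users. This splits the network into point-to-point channels. Lower bounds are derived for these channels and optimized numerically over the number of users, and no upper bound is given. It is therefore open how far those sum-rates can be improved, and whether the averaging step is accurate.

In this paper, both questions are answered for long codes with many users per chip, a fixed average power per chip, and a large received peak power. We prove lower and upper bounds for the network *before* averaging, and they agree in the first two terms. Averaging gives the correct first term. It does not always give the second, because efficient signalling uses rare, strong pulses, so that few users are active at a time however many there are.

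The quantity $\log(1+1/\rho)$ in the first term is the known capacity per unit cost [4] of photon counting in a fixed thermal background; see [5]. A similar first-order saturation occurs in Gaussian CDMA with matched filters [6]. Treating interference as noise is known to be sum-rate optimal for Gaussian channels with sufficiently weak interference [7], [8], and related guarantees hold for weakly perturbed channels [9]. These results do not cover the present network, for which we know of no earlier converse.

Our main contribution is an upper bound that has the sharp second-order constant and is uniform in $M$. It uses the duality method as in [2], the birth–death degradation of [1], and a Gaussian extremal inequality for self-couplings due to Zou, Chen, Özgür and Wang [10].

Section II describes the model and Section III states the results. Section IV derives the lower and upper bounds. Two auxiliary lemmas are proved in the Appendix.

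## II. System Model

Logarithms are natural. The Laguerre law with signal intensity $x\ge0$ and noise power $\lambda\ge0$ is defined by
$$\sum_{y\ge0}W(y|x,\lambda)s^y=\frac1{1+\lambda(1-s)}\exp\Big(-\frac{x(1-s)}{1+\lambda(1-s)}\Big).\tag1$$
Its mean is $x+\lambda$ and its variance is $x(1+2\lambda)+\lambda(1+\lambda)$. Put $b(\lambda)=\log(1+1/\lambda)$. For $x=0$ the law is geometric,
$$G_\lambda(y)=\frac{e^{-yb(\lambda)}}{1+\lambda},$$
with entropy $g(\lambda)=\log(1+\lambda)+\lambda b(\lambda)$. Here $g'=b$, and $G_0$ is the point mass at zero.

If user $j$ sends intensity $I_j$, its own receiver gets $X_j=I_j/M$, and every other receiver gets Gaussian light of power $X_j/N$. Thus, given the inputs,
$$Y_j\sim W(\cdot|X_j,\lambda_j),\qquad \lambda_j=\frac1N\sum_{i\ne j}X_i,\tag2$$
independently from slot to slot. This is the model of [1, eqs. (6)–(7)] followed by photodetection, with $N=N_0$.

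The messages are independent and uniform. Receiver $j$ knows all the codebooks and decodes message $j$ from $Y_j^n$. Every codeword satisfies the average and peak power constraints
$$\frac1n\sum_{t=1}^nX_{jt}\le\frac{\mathcal E}M,\qquad 0\le X_{jt}\le\frac AM.\tag3$$
The sum-capacity $\mathcal C_{sum}$ is the supremum of the sum-rates achievable with vanishing average error probability as $n\to\infty$.

The *averaged model* of [1] is obtained by replacing $\lambda_j$ in (2) with its expectation.

## III. Results

Fix $\rho>0$. We consider any sequence of networks with
$$\mathcal E=\rho N,\qquad N\to\infty,\qquad M/N\to\infty,\qquad A/M\to\infty,\tag4$$
where $A=\infty$ is allowed. No relation between the rates of growth is assumed. Define
$$\bar x=\min\Big\{\frac AM,\frac{\log(M/N)}{b(\rho)}\Big\},\qquad L(x)=\frac{\mathcal E\log x}{2x}+\frac{x^2}{2(1+\rho)^2},\qquad \Delta=\min_{5\le x\le\bar x}L(x).\tag5$$

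### A. Bounds under average and peak power constraints

**Theorem 1.** *Under (4), $\Delta=o(N)$, and the sum-capacity is lower-bounded as*
$$\mathcal C_{sum}\ge\mathcal E\,b(\rho)-(1+o(1))\Delta\tag6$$
*and upper-bounded as*
$$\mathcal C_{sum}\le\mathcal E\,b(\rho)-(1-o(1))\Delta.\tag7$$
*The lower bound is attained by on–off keying with interference treated as noise.*

The variable $x$ in (5) is the received pulse height. The first term of $L$ is the loss from the randomness of the photon count of a pulse, and it favors strong pulses. The second is the loss from confusing a pulse with a surge of interference, and it favors weak ones.

### B. Only the average power constraint, and the number of users

Put
$$x_\infty=\Big(\frac{(1+\rho)^2\mathcal E\log N}6\Big)^{1/3},\qquad \Delta_\infty=\frac32\Big(\frac{\mathcal E\log N}{6(1+\rho)}\Big)^{2/3}.$$

**Theorem 2.** *Let $A=\infty$ and $\mathcal E=\rho N$.*

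*(a) $\mathcal C_{sum}$ is nondecreasing in $M$, and as $N\to\infty$,*
$$\sup_M\mathcal C_{sum}=\mathcal E\,b(\rho)-(1+o(1))\Delta_\infty.$$

*(b) Under (4), $\mathcal C_{sum}$ has this same expansion if and only if $\log M\ge(1-o(1))\,b(\rho)\,x_\infty$.*

*(c) Under (4), if $\log M=o(x_\infty)$, then*
$$\mathcal C_{sum}=\mathcal E\,b(\rho)\Big[1-\Big(\frac12+o(1)\Big)\frac{\log\log(M/N)}{\log(M/N)}\Big].$$

Thus, without a peak constraint, adding users never hurts. The second-order gain from adding them ends only at the very large value $M=\exp\Theta((N\log N)^{1/3})$.

### C. Comparison with the averaged model

For a fixed noise power,
$$D(W(\cdot|x,\lambda)\|G_\lambda)=xb(\lambda)+g(\lambda)-H(W(\cdot|x,\lambda)).$$
The last entropy is at least $g(\lambda)$ and is $O(\log x)$ for large $x$. By [4], the capacity per unit cost is therefore $b(\lambda)$. So for $A=\infty$ and each fixed $N$, the sum-capacity of the averaged model tends to $\mathcal E b(\rho)$ as $M\to\infty$. By Theorem 2(a), averaging overestimates the many-user limit by $(1+o(1))\Delta_\infty$.

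The explicit lower bound of [1, Theorem 5] becomes negative under (4). Our results do not address bounded $M/N$ or a peak constraint alone.

## IV. Derivation

Let $x^*$ attain the minimum in (5), and put
$$z=\frac{x^*}{1+\rho},\qquad\beta=-b'(\rho)=\frac1{\rho(1+\rho)}.$$
The function $L$ is convex on $[5,\infty)$. Comparison with any fixed $x$ gives $\Delta=o(N)$, which forces $x^*\to\infty$. Hence $L'(x^*)\le0$ for large $N$. Also $\Delta\ge\mathcal E\log\bar x/(2\bar x)$. These facts give
$$x^*=O\big((N\log N)^{1/3}\big),\qquad \frac{z^2}2\le\Delta=o(N),\qquad \frac N{\log(M/N)}=o(\Delta).\tag8$$

Throughout, $\eta\in(0,1/2)$ is fixed and is sent to zero at the end. Positive constants $c,C$ and $o(1)$ terms may depend on $\rho$ and $\eta$. They never depend on the code, its length or the slot.

### A. The lower bound

Let $x=x^*/(1+\eta)$. Each user sends $x$ with probability $d=\mathcal E/(Mx)$ and $0$ otherwise. Random coding with interference treated as noise achieves the sum-rate $MI(X_1;Y_1)$ [11]. Let $P_0$ and $P_1$ be the laws of $Y_1$ given $X_1=0$ and $X_1=x$. Then
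$$MI(X_1;Y_1)\ge\frac{\mathcal E}x\,D(P_1\|P_{Y_1}).\tag9$$

The noise power $\lambda_1$ is $x/N$ times a $\mathrm{Bin}(M-1,d)$ variable. So $P_1$ has mean in $[x,x+\rho]$ and variance $O(x)$. The inequality $H\le\frac12\log2\pi e(\mathrm{Var}+\frac1{12})$, used in [1, Lemma 1], gives $H(P_1)\le\frac12\log x+O(1)$.

By convexity of $b$, $G_\lambda(y)\le\exp(-yb(\rho)+y\beta(\lambda-\rho))$. Averaging over $\lambda_1$ gives
$$P_0(y)\le\exp\Big(-yb(\rho)+\frac{\mathcal E}x(e^v-1-v)\Big),\qquad v=\frac{y\beta x}N.$$
Let $y_0=\lfloor x^*\rfloor$, and let $K_0$ be the second term of this exponent at $y=y_0$. There $v\to0$ by (8), so $(\mathcal E/x)K_0=(1+o(1))z^2/2$.

The law $P_0$ is nonincreasing in $y$, and $d\le N/M\le e^{-b(\rho)y_0}$ for large $N$. Hence, for every $y$,
$$P_{Y_1}(y)\le P_0(y)+d\le2\exp\big(K_0-b(\rho)\min\{y,y_0\}\big).$$
Under $P_1$ we have $\mathbb E(Y-y_0)_+\le\mathrm{Var}(Y)/(y_0-\mathbb EY)=O(1)$. The right side of (9) is therefore at least
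$$\frac{\mathcal E}x\Big[xb(\rho)-K_0-\tfrac12\log x-O(1)\Big]\ge\mathcal Eb(\rho)-(1+\eta+o(1))\Delta.$$
Letting $\eta\to0$ proves (6).

### B. The upper bound

We compare $Y_j$ with pure interference whose power is slightly raised wherever user $j$ sends a pulse. To build that interference, we split the other users into $r$ groups and add user $j$ to every group. The true group inputs could reveal too much about user $j$, so each group is replaced by a weakly correlated copy. The information cost is then shared among the independent members of a group, which makes the bound uniform in $M$.

Two lemmas are needed. For $x>0$ put $p(x)=1-e^{-x}$ and $w(x)=x/p(x)$, so that $\max\{1,x\}\le w(x)\le1+x$.

**Lemma 1.**

*(a) For each $u\ge0$, a single Markov kernel maps $W(\cdot|x,\lambda)$ to $W(\cdot|x,\lambda+u)$ for all $x,\lambda$.*

*(b) For each $r$, a single Markov kernel maps $G_{\mu_1}\times\dots\times G_{\mu_r}$ to $G_{(\mu_1+\dots+\mu_r)/r}$ for all $\mu_1,\dots,\mu_r\ge0$.*

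*(c) For $x>0$, $W(\cdot|x,\lambda)=e^{-x}G_\lambda+p(x)P_{x,\lambda}$, where $P_{x,\lambda}$ is a law with mean $\lambda+w(x)$. The function $h(x,\lambda)=H(P_{x,\lambda})-g(\lambda)$ is nonnegative. For $\lambda\in[\rho/2,2\rho]$ it satisfies $h(x,\lambda)\ge\max\{c,\frac12\log x-C\}$.*

The second lemma is a finite-alphabet, Lagrangian form of the self-coupling inequality of [10]. Put $c_\eta=-\frac12\log(1-\eta^2)$.

**Lemma 2.** *Let $\Theta$ take finitely many values, let $f(\Theta)\in\mathbb R^n$, and let $\tau>0$. There is an exchangeable pair $(\Theta,\Theta')$ with*
$$I(\Theta;\Theta')+\frac\tau2\mathbb E\|f(\Theta')-f(\Theta)\|^2\le nc_\eta+(1-\eta)\tau\,\mathbb E\|f(\Theta)\|^2.$$

#### 1) Notation

Fix a code of length $n$, and set
$$r=\lceil z/\eta\rceil,\qquad a=N^{3/5},\qquad\gamma=\frac N{M\log(M/N)}.$$
By (8), $r\to\infty$, $r\le N^{1/3+o(1)}$ and $M\gamma=o(\Delta)$.

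The slot index is suppressed where possible. In a given slot, write
$$S=\sum_jX_j,\qquad\lambda=\frac SN,\qquad\tilde X_j=X_j1\{X_j\le a\},\qquad Q=\frac rN\sum_jX_j\min\{X_j,a\}.$$
The function $\varphi(\lambda)=\lambda b(\lambda)$ is increasing and bounded, with $\varphi''<0$. Let $\Psi$ be the gap between $\varphi$ and its tangent at $\rho$, so that
$$Sb(\lambda)=\mathcal Eb(\rho)+\varphi'(\rho)(S-\mathcal E)-N\Psi(\lambda).\tag{10}$$
Both $\Psi(\lambda)$ and $D(G_\lambda\|G_\rho)$ vanish only at $\rho$, are quadratic there, and grow linearly. Thus, up to constant factors,
$$\Psi(\lambda)\asymp D(G_\lambda\|G_\rho)\asymp\min\{(\lambda-\rho)^2,|\lambda-\rho|\}\qquad(\lambda\ge0).\tag{11}$$
Errors will be measured against
$$\mathcal R=N\Psi(\lambda)+Q+\Delta.$$
Since $r=o(\Delta)$ and $1+\lambda\le C(1+\Psi(\lambda))$, we have $r(1+\lambda)=o(\mathcal R)$.

#### 2) Flags, groups and copies

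Given the inputs, draw independent *flags* $F_j\sim\mathrm{Bernoulli}(p(X_j))$ in every slot, with $p(0)=0$. By Lemma 1(c), we may draw $Y_j$ from $G_{\lambda_j}$ when $F_j=0$ and from $P_{X_j,\lambda_j}$ when $F_j=1$. The variables $\xi_j=(X_j^n,F_j^n)$ are independent and take finitely many values. Write $\xi=(\xi_1,\dots,\xi_M)$.

For a set $B$ of users, put
$$\Theta_B=(\xi_i)_{i\in B},\qquad\mu_B=\frac rN\sum_{i\in B}X_i,\qquad\tilde S_B=\sum_{i\in B}\tilde X_i.$$
In each slot, the *report* $R_B$ is

- "typical", if $\mu_B\in[\rho/2,2\rho]$ and no input in $B$ exceeds $a$;
- otherwise the integer $\lfloor N\log\mu_B\rfloor$, if some member of $B$ is flagged;
- otherwise "void".

Given $\Theta_B$, draw $V_B\sim G_{\mu_B}$ independently over slots, and let $O_B=(R_B^n,V_B^n)$.

Apply Lemma 2 conditionally on each value of $O_B$, with $f=\tilde S_B^n-\mathbb E\tilde S_B^n$ and $\tau=\beta/N$. This defines a *copy* $\Theta'_B$, once for each $B$. It is exchangeable with $\Theta_B$ given $O_B$, so it has the same reports. Primes will denote quantities computed from the copy.

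Let $\zeta_B=(\tilde S'_B-\tilde S_B)1\{R_B=\text{typical}\}$. Exchangeability and the independence of the users give
$$\mathbb E\zeta_B=0,\qquad\mathbb E[\tilde S_B\zeta_B]=-\tfrac12\mathbb E\zeta_B^2,\qquad\mathbb E\zeta_B^2\le4\,\mathrm{Var}\,\tilde S_B\le4\sum_{i\in B}\mathbb E\tilde X_i^2.\tag{12}$$
Lemma 2 gives
$$I(\Theta_B;\Theta_B'|O_B)+\frac\beta{2N}\sum_t\mathbb E\zeta_B^2\le nc_\eta+(1-\eta)\frac\beta N\sum_t\sum_{i\in B}\mathbb E\tilde X_i^2.\tag{13}$$

#### 3) A bound for one receiver

Fix $j$ and a coloring of the users with $r$ colors. Let $B_l$ be color class $l$ together with user $j$. Given $\xi$, generate $Y_j^n$ and the $r$ pairs $(O_{B_l},\Theta'_{B_l})$ independently. Define
$$T_j=\frac1r\sum_l\mu_{B_l}=\lambda_j+\frac{rX_j}N=\lambda+\frac{(r-1)X_j}N,\qquad T_j'=\frac1r\sum_l\mu'_{B_l},$$
$$D_j=\sum_lI(\xi_j;O_{B_l},\Theta'_{B_l}).$$

**Lemma 3.** *For large $N$,*
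$$I(X_j^n;Y_j^n)\le D_j+2n\gamma+\sum_t\mathbb E\Big[g(T_j)-g(\lambda_j)+F_j\big(\Gamma_j-h(X_j,\lambda_j)\big)\Big],\tag{14}$$
*where, in flagged slots and with $w=w(X_j)$,*
$$\Gamma_j=\min\Big\{wb(T_j')+D(G_{T_j}\|G_{T_j'}),\ \log\frac1\gamma+2\log(2+\lambda_j+w)\Big\}.$$

*Proof.* In this proof $Y,T,T'$ denote the length-$n$ sequences for user $j$. Combine the $V_{B_l}$ slot by slot with the kernel of Lemma 1(b). The result $V$ has law $\prod_tG_{T_t}$ given $\xi$. Let $J$ be the set of slots in which $j$ is flagged. Let $\hat Y$ equal $Y$ on $J$ and $V$ off $J$.

Let $\tilde P$ be the product over $l$ of the marginal laws of $(O_{B_l},\Theta'_{B_l})$. By exchangeability and Lemma 1(b), the law of $V$ given $T'$ under $\tilde P$ is $\prod_tG_{T'_t}$. Under the true law, the $r$ pairs are independent given $\xi_j$. Their conditional divergence from $\tilde P$ therefore averages to $D_j$. Data processing gives
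$$-H(T',V_{J^c}|\xi_j)-\mathbb E\log\tilde P(T')-\mathbb E\sum_{t\notin J}\log G_{T'_t}(V_t)\le D_j.\tag{15}$$

Put $\kappa(y)=1/((y+1)(y+2))$ and $\nu_u=(1-\gamma)G_u+\gamma\kappa$. We use the reference law
$$\nu(y^n)=\sum_{u^n}\tilde P(T'=u^n)\prod_t\nu_{u_t}(y_t).$$
It is nonincreasing in each coordinate. Given $\xi$, the vector $\hat Y$ stochastically dominates $Y$. Hence $\mathbb E[-\log\nu(Y)]\le\mathbb E[-\log\nu(\hat Y)]$.

By Lemma 1(a), the law of $\hat Y$ given $\xi$ is obtained from that of $Y$ by a kernel depending only on $\xi_j$. So $I(\xi;\hat Y|\xi_j)\le I(\xi;Y|\xi_j)$, and therefore
$$H(\hat Y|\xi_j)-H(Y|\xi_j)\le H(\hat Y|\xi)-H(Y|\xi)\le\sum_t\mathbb E[g(T_t)-g(\lambda_{jt})].$$
Together with $I(X_j^n;Y)\le\mathbb E[-\log\nu(Y)]-H(Y|\xi_j)$, these inequalities give
$$I(X_j^n;Y)\le\mathbb E\,D(P_{\hat Y|\xi_j}\|\nu)+\sum_t\mathbb E[g(T_t)-g(\lambda_{jt})].$$

Adjoining $T'$ can only increase the divergence, so
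$$\mathbb E\,D(P_{\hat Y|\xi_j}\|\nu)\le-H(T',\hat Y|\xi_j)-\mathbb E\log\tilde P(T')-\mathbb E\sum_t\log\nu_{T'_t}(\hat Y_t).$$
We have $H(T',\hat Y|\xi_j)\ge H(T',V_{J^c}|\xi_j)+H(Y_J|\xi)$ and $\nu_u\ge(1-\gamma)\max\{G_u,\gamma\kappa\}$. By (15), the last display is at most
$$D_j+2n\gamma+\mathbb E\sum_{t\in J}\Big[-\log\max\{G_{T'_t}(Y_t),\gamma\kappa(Y_t)\}-g(\lambda_{jt})-h(X_{jt},\lambda_{jt})\Big].$$

Given $(\xi,T')$, a flagged output has mean $\lambda_j+w$. Its conditional expectation of $-\log G_{T'_j}$ is
$$\log(1+T_j')+(\lambda_j+w)b(T_j')\le g(T_j)+D(G_{T_j}\|G_{T_j'})+wb(T_j'),$$
because $\lambda_j\le T_j$. By Jensen's inequality, its conditional expectation of $-\log\kappa$ is at most $2\log(2+\lambda_j+w)$. A flagged slot thus contributes at most $g(T_j)-g(\lambda_j)+\Gamma_j-h(X_j,\lambda_j)$. Finally, $H(\hat Y|\xi)-H(Y|\xi)$ involves only unflagged slots, so $g(T_j)-g(\lambda_j)$ is charged once in each slot. This proves (14). ∎

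#### 4) Summing over the receivers

Now color the users independently and uniformly. Let $\mathcal B$ be a random set containing each user independently with probability $1/r$. Each $B_l$ is distributed as $\mathcal B$ conditioned on $j\in\mathcal B$. Hence, for any function $f$,
$$\sum_j\sum_l\mathbb Ef(j,B_l)=r^2\,\mathbb E\sum_{j\in\mathcal B}f(j,\mathcal B).\tag{16}$$
From here on, expectations include the coloring. Mutual informations are computed for a fixed set and then averaged. Since the $\xi_j$ are independent, (16) gives
$$\sum_j\mathbb ED_j\le r^2\,\mathbb E\big[I(\Theta_{\mathcal B};O_{\mathcal B})+I(\Theta_{\mathcal B};\Theta'_{\mathcal B}|O_{\mathcal B})\big].\tag{17}$$

**Lemma 4.** $r^2\,\mathbb EI(\Theta_{\mathcal B};O_{\mathcal B})=o(1)\sum_t\mathbb E\mathcal R$.

*Proof.* Bound the information by the divergence from a memoryless reference. For $V_B$ use $G_\rho$. For $R_B$ use mass $1-1/N$ on "typical", $1/(2N)$ on "void", and $e^{-|k|/N}/(6N^2)$ on the integer $k$. These masses sum to at most one.

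Given the inputs, an integer report has probability at most $\min\{1,N\mu_B\}$. Also $\min\{1,N\mu\}|\log\mu|\le\log N+1+\mu$, and $1+\mu\le C\Psi(\mu)$ outside $[\rho/2,2\rho]$. With (11), each slot contributes at most
$$\frac2N+C\log N\;\mathbb E\big[\Psi(\mu_{\mathcal B})+1\{\text{some input in }\mathcal B\text{ exceeds }a\}\big].$$

Fix the inputs, and let $S_+\le NQ/(ra)$ be the sum of those above $a$. The indicator has mean at most $S_+/(ra)$. The inputs not exceeding $a$ contribute to $\mu_{\mathcal B}-\lambda$ a centered term of variance at most $Q/N$. The others contribute a term of mean absolute value at most $2S_+/N$. By (11),
$$\mathbb E_{\mathcal B}\Psi(\mu_{\mathcal B})\le C\big(\Psi(\lambda)+Q/N+S_+/N\big).$$
After multiplication by $r^2$, the contribution of the slot is at most
$$\frac{2r^2}N+C\log N\;\mathbb E\Big[r^2\Psi(\lambda)+\Big(\frac{r^2}N+\frac ra+\frac N{a^2}\Big)Q\Big]=o(\mathbb E\mathcal R).\qquad∎$$

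Next we linearize $\Gamma_j$. Put $Z_j=N^{-1}\sum_l\zeta_{B_l}$, which vanishes when $X_j>a$. Put
$$b_j=\begin{cases}\min\{b(T_j),\ b(\rho)/(1+\eta/2)\}&\text{if }X_j>(1+\eta)\bar x\text{ and }\lambda\le2\rho,\\ b(T_j)&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For large $N$ there are functions $e_j\ge0$ of the inputs in the slot such that $\sum_jX_je_j\le\frac12N\Psi(\lambda)+o(\mathcal R)$ and, whenever $F_j=1$,*
$$\Gamma_j\le w(X_j)\big[b_j+e_j-\beta Z_j+C(\log r)Z_j^2\big].\tag{18}$$

*Proof.* Drop the index $j$ from $T,T',Z$. Every $B_l$ contains the flagged user $j$, so no report is void. The copies have the same reports, and hence
$$\tfrac14\le T'/T\le4,\qquad|Z|\le3T,\qquad|T'-T-Z|\le2T/N.$$
We have $|b'(u)|\le1/u$ and $|b''(u)|,|g''(u)|\le1/u^2$. Moreover $D(G_T\|G_{T'})=g(T')+g'(T')(T-T')-g(T)$. Taylor's theorem therefore gives an absolute constant $C_1$ with
$$b(T')+D(G_T\|G_{T'})\le b(T)+b'(T)Z+C_1Z^2/T^2+C_1/N.$$

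The two middle terms always sum to at most $3+9C_1$. This is at most $C_2-\beta Z+Z^2$, where $C_2=3+9C_1+\beta^2/4$. Choose $\lambda_0\in(0,\rho/2)$ so that $C_2\lambda\le\Psi(\lambda)/2$ on $[0,\lambda_0]$, and use this bound when $\lambda<\lambda_0$.

When $\lambda\ge\lambda_0$, we have $T\ge\lambda_0$ and
$$|b'(T)+\beta|\le C\big(\min\{|\lambda-\rho|,1\}+rX_j/N\big).$$
Since $w\ge1$, the AM–GM inequality gives (18) with $b(T)$ in place of $b_j$, where
$$e_j=C_21\{\lambda<\lambda_0\}+\frac{\min\{(\lambda-\rho)^2,1\}}{\log r}+\Big(\frac{r\tilde X_j}N\Big)^2+\frac{C_1}N.$$
By (11),
$$\sum_jX_je_j\le\Big(\frac12+\frac C{\log r}\Big)N\Psi(\lambda)+\frac{ra}NQ+C_1\lambda,$$
as required.

Finally, suppose $X_j>(1+\eta)\bar x$ and $\lambda\le2\rho$. The peak constraint forces $\bar x=\log(M/N)/b(\rho)$. The second expression in $\Gamma_j$ is then at most $(1+o(1))\,w\,b(\rho)/(1+\eta)$. Since $-\beta Z+(\log r)Z^2\ge-o(1)$, (18) also holds with $b(\rho)/(1+\eta/2)$ in place of $b_j$. ∎

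Let $u_j=F_jw(X_j)1\{X_j\le a\}$, taken to be zero when $F_j=0$.

**Lemma 6.** *In every slot,*
$$-\sum_j\mathbb E[u_jZ_j]=\frac{r^2}{2N}\mathbb E\zeta_{\mathcal B}^2+o(\mathbb E\mathcal R),\qquad(\log r)\sum_j\mathbb E[u_jZ_j^2]=o(\mathbb E\mathcal R).$$

*Proof.* Write $U=\sum_{j\in\mathcal B}u_j$, $\tilde S=\tilde S_{\mathcal B}$ and $\zeta=\zeta_{\mathcal B}$. Given the inputs, the $u_j$ are independent, with mean $\tilde X_j$ and variance at most $\tilde X_j$. By (12) and the Cauchy–Schwarz inequality,
$$\frac{r^2}N\mathbb E\zeta^2\le4\,\mathbb EQ,\qquad\frac{r^2}N\mathbb E|(U-\tilde S)\zeta|\le2\sqrt{r\,\mathbb E\lambda\;\mathbb EQ}=o(\mathbb E\mathcal R).\tag{19}$$
By (16), $\sum_j\mathbb E[u_jZ_j]=(r^2/N)\mathbb E[U\zeta]$. The first claim now follows from (12) and (19).

For a fixed set $B\ni j$, let $m_{j,B}=\mathbb E[\zeta_B|\xi_j]$. Given $\xi_j$ and the coloring, the $\zeta_{B_l}$ are independent. Thus, for a fixed coloring,
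$$N^2\,\mathbb E[Z_j^2|\xi_j]\le\sum_l\mathbb E[\zeta_{B_l}^2|\xi_j]+r\sum_lm_{j,B_l}^2.$$
The $\xi_j$ are independent and $\mathbb E\zeta_B=0$, so Bessel's inequality gives $\sum_{j\in B}\mathbb Em_{j,B}^2\le\mathbb E\zeta_B^2$. Using $u_j\le1+a$ and (16),
$$\sum_j\mathbb E[u_jZ_j^2]\le\frac{r^2}{N^2}\mathbb E[U\zeta^2]+\frac{r^3(1+a)}{N^2}\mathbb E\zeta^2.$$
In a typical slot, both $\tilde S$ and $|\zeta|$ are at most $2\rho N/r$. Hence $U\zeta^2\le(2\rho N/r)\big(\zeta^2+|(U-\tilde S)\zeta|\big)$. By (19), the last display is at most $C(1/r+ra/N)\,\mathbb E\mathcal R$, which proves the second claim. ∎

It remains to sum the terms $g(T_j)-g(\lambda_j)$, which vanish if $S=0$. A user with $X_j\le S/2$ has $\lambda_j\ge\lambda/2$, and contributes at most $2rX_j/S$ because $g'(u)\le1/u$. There is at most one other user, and it contributes at most $g(r\lambda)\le1+r\lambda$. The sum is therefore $o(\mathcal R)$.

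Now sum (14) over $j$ and apply (17) and Lemmas 4–6. Given the inputs, $F_jw(X_j)$ has mean $X_j$. The linear term from Lemma 6 combines with the conditional information in (17) to give $r^2$ times the average of the left side of (13). We obtain, for some $\varepsilon_N\to0$,
$$\begin{aligned}\sum_jI(X_j^n;Y_j^n)\le nr^2c_\eta+\sum_t\mathbb E\Big[&\sum_{j:X_j>0}\Big(X_jb_j-p(X_j)h(X_j,\lambda_j)+(1-\eta)\frac{\beta r}N\tilde X_j^2\Big)\\&+\tfrac12N\Psi(\lambda)+\varepsilon_N\mathcal R\Big].\end{aligned}\tag{20}$$

#### 5) A deterministic inequality

For $X_j>0$, define the loss per photon
$$\sigma_j=b(\lambda)-b_j+\frac{p(X_j)h(X_j,\lambda_j)}{X_j}-(1-\eta)\frac{\beta r\tilde X_j}N-\varepsilon_N\frac{r\min\{X_j,a\}}N.$$
By (10), the square bracket in (20) equals
$$\mathcal Eb(\rho)+\varphi'(\rho)(S-\mathcal E)+\varepsilon_N\Delta-\Xi,\qquad\text{where}\quad\Xi=(\tfrac12-\varepsilon_N)N\Psi(\lambda)+\sum_{j:X_j>0}X_j\sigma_j.\tag{21}$$

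**Lemma 7.** *For large $N$, every input vector obeying the peak constraint satisfies $\Xi\ge(1-\eta)^4(\Delta+z^2/2)$.*

*Proof.* The function
$$\ell(x)=\frac{\mathcal E\log x}{2x}+\frac{xx^*}{(1+\rho)^2}$$
is convex on $[5,\infty)$, and $\ell'(x^*)=L'(x^*)$. Its minimum on $[5,\bar x]$ is therefore $\ell(x^*)=\Delta+z^2/2=o(N)$. On $[\bar x,(1+\eta)\bar x]$ we have $\ell\ge\ell(\bar x)/(1+\eta)$. So $\ell\ge(1-\eta)\ell(x^*)$ on all of $[5,(1+\eta)\bar x]$.

Choose $\delta\in(0,\eta\rho/2)$ so that $|b'|\ge(1-\eta^2/2)\beta$ and $b\ge b(\rho)/(1+\eta/4)$ on $[\rho-\delta,\rho+2\delta]$.

Suppose first that $|\lambda-\rho|>\delta$. Then $\Psi(\lambda)\ge c(1+\lambda)$, while $\sigma_j\ge-Cra/N=-o(1)$. Hence $\Xi\ge cN$, which suffices.

Now suppose that $|\lambda-\rho|\le\delta$, and write $x=X_j$. Since $ra/N\to0$,
$$b(\lambda)-b(T_j)\ge(1-\eta^2/2)\,\beta(r-1)\min\{x,a\}/N.$$
Using $r\to\infty$, $\eta r\ge z$ and $\mathcal E\beta z/N=x^*/(1+\rho)^2$, we get
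$$\mathcal E\sigma_j\ge\frac{\mathcal E\,p(x)h(x,\lambda_j)}x+(1-\eta)\frac{x^*\min\{x,a\}}{(1+\rho)^2}.\tag{22}$$
If $x\le a$, then $\lambda_j\in[\rho/2,2\rho]$. By Lemma 1(c), there is a constant $x_0\ge5$ such that $p(x)h(x,\lambda_j)\ge\frac{1-\eta}2\log x$ for $x_0<x\le a$. There are three cases.

- If $x\le x_0$, then (22) and Lemma 1(c) give $\sigma_j\ge c$.
- If $x>(1+\eta)\bar x$, the definition of $b_j$ and the choice of $\delta$ give $\sigma_j\ge c$.
- Otherwise (22) gives $\mathcal E\sigma_j\ge(1-\eta)^2\ell(\min\{x,a\})$. For $x>a$ this holds because the first term of $\ell(a)$ is negligible compared with the second.

In each case $\mathcal E\sigma_j\ge(1-\eta)^3\ell(x^*)$ for large $N$. Since $S\ge(1-\eta)\mathcal E$, the lemma follows. ∎

The power constraint gives $\sum_t\mathbb E(S-\mathcal E)\le0$, and $\varphi'(\rho)>0$. By Fano's inequality, (20), (21) and Lemma 7,
$$\mathcal C_{sum}\le\mathcal Eb(\rho)-(1-\eta)^4\Big(\Delta+\frac{z^2}2\Big)+r^2c_\eta+o(\Delta).$$
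Here $r^2c_\eta\le(1+\eta^2+o(1))z^2/2$ and $z^2/2\le\Delta$. So the right side is at most $\mathcal Eb(\rho)-(1-9\eta-o(1))\Delta$. Letting $\eta\to0$ proves (7), and with it Theorem 1.

### C. Proof of Theorem 2

Let $M+1$ users share an $M$-user code over $M+1$ equal phases, each user being silent in one phase. The sum-rate is unchanged, and each user's average input is at most $\mathcal E/(M+1)$. This proves monotonicity.

The minimizer of $L$ on $[5,\infty)$ solves $x^3=\frac12(1+\rho)^2\mathcal E(\log x-1)$, so it is $(1+o(1))x_\infty$. The function $L$ decreases up to that point. Locally uniformly in $\theta>0$,
$$L(\theta x_\infty)=(1+o(1))\,\frac{2/\theta+\theta^2}3\,\Delta_\infty.$$
Hence $\Delta\sim\Delta_\infty$ exactly when $\liminf\bar x/x_\infty\ge1$. Since $\log N=o(x_\infty)$, Theorem 1 gives (b). Part (b) applies to every sequence with $M\ge e^N$, so monotonicity gives (a).

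If $\bar x=o(x_\infty)$, then $x^*=\bar x$ and $\bar x^3=o(N\log\bar x)$. So $\Delta\sim\mathcal E\log\bar x/(2\bar x)$, which is (c). ∎

## Appendix

**Proof of Lemma 1.** (a) Use the birth–death kernel of [1]. It sends a count $k$ to the law with generating function
$$\frac1{1+u(1-s)}\Big(\frac{s+u(1-s)}{1+u(1-s)}\Big)^k.$$
Substitution in (1) replaces $\lambda$ by $\lambda+u$.

(b) Given counts $v_1,\dots,v_r$, feed the corresponding photon-number states into a lossless $r$-port whose first output mode is the normalized sum of the input modes. Count the photons in that mode. This defines a kernel that does not depend on the $\mu_l$.

The mixture of number states with weights $G_\mu$ is the thermal state. It is also the mixture of coherent states with $\mathcal{CN}(0,\mu)$ amplitudes [12]. Coherent inputs with amplitudes $\alpha_l$ produce a coherent state of amplitude $r^{-1/2}\sum_l\alpha_l$ in the first output. That output is therefore thermal with mean $r^{-1}\sum_l\mu_l$.

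(c) By (1), $W(\cdot|x,\lambda)$ is the law of $K+V_0+\dots+V_K$. Here $K$ is Poisson with mean $x/(1+\lambda)$, the $V_i$ have law $G_\lambda$, and all are independent. Since $\Pr[K=0]\ge e^{-x}$, we can remove mass $e^{-x}$ at $K=0$ and renormalize. This gives a stochastically larger variable $K'$, which defines $P_{x,\lambda}$ in the same way. The mean follows by subtraction.

Let $H_k=H(V_0+\dots+V_k)$, which is nondecreasing in $k$. Then $H(P_{x,\lambda})\ge\mathbb EH_{K'}\ge H_0=g(\lambda)$.

Now let $\lambda\in[\rho/2,2\rho]$. The difference $H_1-H_0=I(V_1;V_0+V_1)$ is positive and continuous in $\lambda$. By concavity of $p$,
$$\Pr[K'\ge1]=\frac{p(x/(1+\lambda))}{p(x)}\ge\frac1{1+\lambda}.$$
Hence $h\ge c$.

By Fourier inversion, every atom of $V_0+\dots+V_k$ has mass at most
$$\frac1{2\pi}\int_{-\pi}^\pi\big(1+2\lambda(1+\lambda)(1-\cos\theta)\big)^{-(k+1)/2}d\theta\le\frac C{\sqrt{k+1}}.$$
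So $H_k\ge\frac12\log(k+1)-C$. The proof is completed by
$$\mathbb E\log(K'+1)\ge-\log\mathbb E\frac1{K+1}\ge\log\frac x{1+\lambda}.\qquad∎$$

**Proof of Lemma 2.** We include a proof so that the exact form used above can be checked. It combines symmetric matrix scaling with a positive-definiteness argument of Sidel'nikov type [13].

Let $P$ be the law of $\Theta$, restricted to its support. We may assume $f\not\equiv0$. Put $k(\theta,\theta')=\exp(-\frac\tau2\|f(\theta)-f(\theta')\|^2)$. The function
$$2\sum_\theta P(\theta)\log\alpha(\theta)-\sum_{\theta,\theta'}\alpha(\theta)\alpha(\theta')k(\theta,\theta')$$
attains its maximum over positive $\alpha$, because the double sum is at least $\sum_\theta\alpha(\theta)^2$. Stationarity says that $\alpha(\theta)\alpha(\theta')k(\theta,\theta')$ is a symmetric law with both marginals $P$. For this law, the left side of the lemma equals $2v$, where $v=\sum_\theta P(\theta)\log(\alpha(\theta)/P(\theta))$.

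Take type classes $\mathcal T_m$ of length $m$ whose types tend to $P$. Their weight under $\alpha^{\otimes m}$ is $e^{m(v+o(1))}$. Applying $f$ to each coordinate maps $\mathcal T_m$ into a sphere in $\mathbb R^{mn}$ of squared radius $R^2=m(\mathbb E\|f\|^2+o(1))$. Let $\mu$ be the image of the uniform law on $\mathcal T_m$, and let $\sigma$ be the uniform law on the sphere. Write
$$\langle\mu,\mu'\rangle=\iint e^{-\tau\|u-u'\|^2/2}\,d\mu(u)\,d\mu'(u').$$
The $m$-fold product of the coupling gives $\mathcal T_m\times\mathcal T_m$ mass at most one. Thus $e^{2m(v+o(1))}\langle\mu,\mu\rangle\le1$.

The Gaussian kernel is positive definite and rotation invariant, so
$$\langle\mu,\mu\rangle-\langle\sigma,\sigma\rangle=\langle\mu-\sigma,\mu-\sigma\rangle\ge0.$$
Two independent uniform points on the sphere have angle cosine at least $\eta$ with probability $e^{-m(nc_\eta+o(1))}$. On this event the kernel is at least $e^{-\tau(1-\eta)R^2}$. Letting $m\to\infty$ gives $2v\le nc_\eta+(1-\eta)\tau\,\mathbb E\|f\|^2$. ∎
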